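# On the uniqueness of decomposition of *N*-way arrays into components with interacting modes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We show that uniqueness obtained from a large number of modes does not depend on the components having rank one. Each of $F$ components may be a product of arbitrary $t$-way factors, and all modes may interact. Suppose that the components have no zero entries and that every two differ in $m$ disjoint $t$-way interactions. For complex components, $m=25t^4 10^tF^2$ gives uniqueness, provided that the cross-ratios measuring these differences avoid a finite set depending only on $F$ and $t$. For fixed $t$ and $m$ exponential in a power of $F$, only roots of unity need be avoided. For positive components and fixed $t$, a value of $m$ polynomial in $F$ gives uniqueness among non-negative decompositions, with no exceptional values. None of these thresholds can be lowered below $2F-1$.

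KEY WORDS: PARAFAC; multiway analysis; uniqueness; identifiability; log-linear model; local dependence; Wronskian

## 1. INTRODUCTION

Consider an $N$-way array with entries $X(x)$, where $x=(x_1,\ldots,x_N)$. The multilinear model writes it as

$$X(x)=\sum_{f=1}^F\prod_{i=1}^N a_{f,i}(x_i) \tag{1}$$

Within a component, the modes do not interact. If $X$ is a probability table, this says that the variables are independent within each latent class. Now allow interactions among up to $t$ modes:

$$X(x)=\sum_{f=1}^F u_f(x),\qquad u_f(x)=\prod_{|S|\le t}\varphi_{f,S}(x_S) \tag{2}$$

We call such a $u_f$ a *$t$-local component*. Model (2) includes mixtures of Ising and log-linear models, and sums of multidimensional polynomial-phase signals. We ask when $X$ determines the arrays $u_f$ up to permutation.

New ambiguities appear at once. Take two rank-one components and exchange their entries on one slice. The sum is unchanged, and the new components are 2-local. A useful condition must therefore ask the components to differ in interactions of the highest permitted order.

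For (1), Kruskal's three-way theorem [1] was extended to $N$ modes by Sidiropoulos and Bro [2], who observed that $2F-1$ modes of k-rank two already force uniqueness. Their inequality is sharp [3]. It has been generalized [4], made algorithmic [5], and has counterparts for latent class models [6,7]. The closest work on (2) returns to the rank-one case, either by conditioning on separators in a sparse graph [8,9] or by grouping the variables into blocks [10,11]. Local identifiability of some restricted Ising mixtures is treated in [12]. When all modes interact, neither conditioning nor grouping leaves a multilinear model.

In this paper we obtain uniqueness with no assumption of sparsity or of known interaction structure. The hypothesis is that the components have no zeros and that every two differ in enough disjoint $t$-way interactions. The required number is independent of $N$ and of the sizes of the modes. For fixed $t$, it is quadratic in $F$ if finitely many values of the differences are excluded (Theorem 2), and at most exponential in a power of $F$ if roots of unity are excluded (Theorem 3). For positive components and non-negative alternatives, it is polynomial with no exclusions (Theorem 5).

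Several tools are borrowed. Wronskians are a classical means of studying vanishing sums [13] and counting real zeros [14]. Lowering the degree by fixing a maximal disjoint family of leading monomials is the Nisan–Smolensky argument (see [15]). We also use symmetrization [16], dissociated sets [17] and the bound on total influence by degree [18]. The central step is to deform a supposed identity between two decompositions and show that the deformation forces it to split.

Section 2 sets up the notation and proves the splitting lemma. Section 3 gives the uniqueness theorems and examples that limit them, and Section 4 concludes. The longer argument needed for positive components is in the Appendix.

## 2. PRELIMINARIES

A *grid* is a product of $N$ non-empty index sets, which need not be finite. A *box* on a set $S$ of modes consists of two index values in each mode of $S$ and one in every other mode.

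*Definition 1*

Let $q$ be a function from a grid to an abelian group. Its *difference* over a box is the alternating sum of its values at the corners. Its *order* is the least $d$ such that $q$ is a sum of functions of at most $d$ indices. A $d$-set carrying a non-zero difference is a *leading set*. For non-constant $q$, $\nu(q)$ is the largest number of pairwise disjoint leading sets.

Fix a base point $x^0$. By inclusion–exclusion,

$$q(x)=\sum_S q_S(x_S) \tag{3}$$

where $q_S$ is the difference over the box spanned by $x^0$ and $x$ on $S$, with the other indices at $x^0$. Thus $q$ has order at most $d$ exactly when all differences on $(d+1)$-sets vanish. Differences on $d$-sets are then independent of the other indices. Two consequences will be used often:

- fixing $j$ modes destroys at most $j$ members of a disjoint family of leading sets;
- fixing all modes of a maximal disjoint family, at any values, lowers the order.

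For additive groups we say *degree* instead of order. On $\{0,1\}^N$ this is the degree of the multilinear polynomial representing $q$. For components without zeros we use the multiplicative group $\mathbb C^\times$, and call differences *cross-ratios*. An array without zeros is $t$-local exactly when its multiplicative order is at most $t$.

*Definition 2*

Let $1\in\Gamma\subset\mathbb C^\times$. The $t$-local components $u_1,\ldots,u_F$ are *$(m,\Gamma)$-separated* if they have no zeros and, for all $f\ne g$, there are $m$ disjoint $t$-sets on each of which $u_f/u_g$ has some cross-ratio outside $\Gamma$. The sets may depend on the pair.

Throughout, $F\ge2$ and $t\ge1$. The result we wish to extend is the following.

*Theorem 1 (uniqueness by number of modes [2])*

If $N\ge2F-1$ and no two loading vectors of the same mode are linearly dependent, then decomposition (1) is unique.

We need two facts from algebraic geometry.

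**(G1)** A subset of $\mathbb C^r$ defined by polynomial equations of degree at most $\delta\ge1$ has at most $\delta^r$ irreducible components [19].

**(G2)** Two distinct points of an irreducible variety lie on an irreducible curve in it [20, §6]. Parametrizing a branch gives a holomorphic map from a disc into the variety, sending $0$ to the first point. Every regular function that distinguishes the two points is non-constant along this map.

*Lemma 1 (rank-one terms with polynomial amplitudes)*

Suppose that $\sum_{g=1}^kP_gu_g=0$ on $\{0,1\}^N$, with $\deg P_g\le D$ and $u_1=1$. If each $u_g$, $g\ge2$, has no zeros, has order one and satisfies $\nu(u_g)\ge k(D+1)$, then $P_1=0$.

*Proof*

Otherwise let $E$ be a leading set of $P_1$, empty if $P_1$ is constant. For $g\ge2$ choose disjoint sets $S_g$ of $D+1$ variables outside $E$ on which $u_g$ depends. For $i\in S_g$, let $\theta_i\ne1$ be the cross-ratio of $u_g$ on $\{i\}$, and put

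$$T_iH=H|_{x_i=1}-\theta_iH|_{x_i=0}$$

This operator lowers the degree of the amplitude of $u_g$, so $\prod_{i\in S_g}T_i$ annihilates term $g$. Apply all the $T_i$ and the difference on $E$. These operators commute, and they send term 1 to a non-zero multiple of $\prod_i(1-\theta_i)$, a contradiction. ■

*Lemma 2 (support of a polynomial)*

Let $P\ne0$ have degree at most $D$ on $\{0,1\}^N$. Let $S_1,\ldots,S_m$ be disjoint sets of at most $d$ variables, and let $\Omega_a\subset\{0,1\}^N$ meet every box on $S_a$. Then some point with $P\ne0$ belongs to at least $2^{-d-1}m-2D$ of the $\Omega_a$.

*Proof*

Normalize $\|P\|_2=1$. Let $M_a$ average over the variables in $S_a$, and put $\delta_a=\|P-M_aP\|^2$. A Fourier–Walsh character of degree at most $D$ involves at most $D$ of the $S_a$, so $\sum_a\delta_a\le D$.

Use $|M_aP|^2\le2|P|^2+2|P-M_aP|^2$ at one point of $\Omega_a$ in each box on $S_a$. Summing gives

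$$2^{-d}(1-\delta_a)\le2\|P1_{\Omega_a}\|^2+2\delta_a$$

Hence $\sum_a\|P1_{\Omega_a}\|^2\ge2^{-d-1}m-2D$. The left side is the mean number of sets containing a point drawn with probability $|P|^2$. ■

*Lemma 3 (quotients of polynomials)*

Let $u$ be an array without zeros on any grid, of order $d\ge1$, with $\nu(u)\ge10^d(D+1)$. If $Pu=Q$ and $\deg P,\deg Q\le D$, then $P=0$.

*Proof*

Suppose $P\ne0$. Keep a leading set of $P$ and those members of a largest disjoint family for $u$ that avoid it. Retain in each of these modes the two values witnessing the difference, and fix all other modes. This reduces the claim to a binary grid with $\nu(u)\ge9^d(D+1)$. We prove that version by induction on $d$. Lemma 1 covers $d=1$.

For $d\ge2$, write the disjoint leading sets as $\{i_a\}\cup E_a$. Write $x=(y,z)$, where $y_a=x_{i_a}$, and choose $(y^0,z^0)$ with $P\ne0$. The array $u(y,\cdot)/u(y^0,\cdot)$ has order at most $d-1$. Its cross-ratio $\chi_a(y)$ on $E_a$ changes whenever $y_a$ changes.

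Apply Lemma 2 to $P(\cdot,z^0)$ and the sets $\{\chi_a\ne1\}$. We obtain $y^1$ with $P(y^1,z^0)\ne0$ and with $\chi_a(y^1)\ne1$ for at least

$$9^d(D+1)/4-2D\ge9^{d-1}(2D+1)$$

indices $a$. Now

$$P(y^1,z)Q(y^0,z)\,\frac{u(y^1,z)}{u(y^0,z)}=Q(y^1,z)P(y^0,z)$$

Both amplitudes have degree at most $2D$, and the left one is non-zero at $z^0$. This contradicts the case $d-1$. ■

The next lemma replaces the Khatri–Rao argument of [2].

*Lemma 4 (splitting of a deformed identity)*

On a finite grid, suppose that

$$\sum_{g=1}^ka_g(x,\tau)=0,\qquad a_g=P_gu_g$$

where $P_g$ and $u_g$ are holomorphic for $\tau$ in a disc about $0$. For each $\tau$, let $P_g$ have degree at most $D$ and let $u_g$ be $t$-local without zeros. Put $D_0=kD+tk(k-1)/2$.

Let $A\subset\{1,\ldots,k\}$. Suppose that for all $f\in A$, $g\notin A$ and a dense set of pairs $(\tau,\tau')$,

$$\nu\!\left(\frac{u_f(\cdot,\tau)\,u_g(\cdot,\tau')}{u_f(\cdot,\tau')\,u_g(\cdot,\tau)}\right)\ge10^t(D+2D_0+1) \tag{4}$$

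Then, for every $R\ne0$ of degree at most $D$, there is $\Pi$ of degree at most $D_0$ such that

$$R\Pi\ne0,\qquad R\Pi\sum_{g\in A}a_g(\cdot,0)=0$$

*Proof*

Let $W(x)\subset\mathbb C^k$ be the span of the vectors $(a_g(x,\tau))_g$ as $\tau$ varies. Every vector in $W(x)$ has coordinate sum zero. Let $d$ be the largest dimension of $W(x)$ among points with $R(x)\ne0$. If $d=0$, take $\Pi=1$.

For a $d$-set $B$ of terms, write the Wronskian of $(a_g)_{g\in B}$ with respect to $\tau$ as

$$\omega_B=p_B\prod_{g\in B}u_g$$

The logarithmic derivative of $u_g$ has degree at most $t$ in $x$. The $j$th derivative of $a_g$ is therefore $u_g$ times a function of degree at most $D+jt$. Hence $\deg p_B\le D_0$.

Let $R(x)\ne0$. If $\dim W(x)<d$, all $\omega_B$ vanish at $x$. Otherwise $(\omega_B(x,\tau))_B$ is a multiple of the Plücker vector of $W(x)$, which does not depend on $\tau$. In both cases

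$$\omega_B(x,\tau)\,\omega_{B'}(x,\tau')=\omega_B(x,\tau')\,\omega_{B'}(x,\tau)$$

Suppose that $B$ and $B'$ differ by exchanging a member of $A$ and a non-member. Cancel the common factors $u_g$ and multiply by $R$. The result has the form in Lemma 3, with the array in (4) or its reciprocal and with amplitudes of degree at most $D+2D_0$. Thus

$$R(x)\,p_B(x,\tau)\,p_{B'}(x,\tau')=0 \tag{5}$$

on a dense set of $(\tau,\tau')$, and hence always.

Linearly independent holomorphic functions have a non-zero Wronskian. We may therefore choose $\Pi=p_B(\cdot,\tau_0)$ with $R\Pi\ne0$. At any point where $R\Pi\ne0$, the space $W(x)$ has a basis that is the identity matrix on the columns $B$. By Cramer's rule and (5), each basis vector is supported in $A$ or in its complement. Each has coordinate sum zero, so every vector of $W(x)$ sums to zero over $A$. ■

## 3. MAIN RESULTS

We begin with complex arrays.

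*Theorem 2 (uniqueness at a quadratic threshold)*

For all $F$ and $t$ there is a finite set $\Gamma=\Gamma(F,t)$ of algebraic numbers with the following property. Suppose that the components in (2) are $(m,\Gamma)$-separated with

$$m\ge25\,t^4\,10^t\,F^2$$

If $X=v_1+\cdots+v_G$, where $G\le F$ and the $v_g$ are complex $t$-local arrays, zeros allowed, then $G=F$ and the $v_g$ are a permutation of the $u_f$. For fixed $t$, $\log|\Gamma|$ is bounded by a polynomial in $F$.

*Proof*

Put $\mu=4t10^tF^2$ and $m_0=6t^3\mu$, so that $m\ge m_0+tF$.

*The exceptional set.* Consider all grids with at most $tF^2(m_0+1)$ modes and at most $2F^2+1$ values per mode, and all $k\le2F$. By (3), the $k$-tuples $(w_g)$ of $t$-local arrays without zeros are parametrized by a torus $(\mathbb C^\times)^r$. Each entry is a product of distinct parameters. The identity $\sum_gw_g=0$ defines a subvariety, which has at most $r^r$ irreducible components by (G1).

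Whenever a $t$-way cross-ratio of some $w_f/w_g$ is constant on one of these components, put its value in $\Gamma$. Include $1$ as well. The components contain algebraic points, so all these values are algebraic. For fixed $t$, the number $r$, the number of cross-ratios and the logarithm of the number of grids are polynomially bounded in $F$. This gives the bound on $|\Gamma|$.

*Removing zeros.* If some $v_g$ has a zero, then fixing at most $t$ modes makes it vanish identically. Repeating this on the resulting subarray fixes at most $tF$ modes and leaves fewer than $F$ terms, none with zeros. It therefore suffices to prove the theorem for $(m_0,\Gamma)$-separated components and arrays $v_g$ without zeros.

*Deforming the identity.* Choose a base point. For each pair of the $u_f$, choose $m_0$ boxes witnessing separation. For each pair with $u_f\ne v_g$, choose an entry where they differ. By (3), this entry can be taken to differ from the base point in at most $t$ modes. Restrict to the index values just used, keeping the unused modes at the base point. The result is one of the grids considered above.

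Let $w_1,\ldots,w_k$ be the arrays $u_f$ and $-v_g$ on this grid. They define a point on an irreducible component of the variety. The chosen cross-ratios lie outside $\Gamma$, so none is constant on that component. By irreducibility there is a second point of the component at which all of them take different values. Then (G2) gives a holomorphic family

$$\sum_gw_g(x,\tau)=0,\qquad w_g(\cdot,0)=w_g$$

along which every chosen cross-ratio is non-constant.

*Pairing the terms.* Say that a $t$-set is *moving* for two terms if some cross-ratio of their quotient on that set depends on $\tau$. Join two terms by an edge if they have fewer than $2t^2\mu$ disjoint moving sets. For an edge, fewer than $2t^3\mu$ modes meet all its moving sets.

A set that is moving for the ends of a path is moving for one of its edges. Any two of the $u_f$ have $m_0=6t^3\mu$ disjoint moving sets. Their distance in the graph is therefore at least four.

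Apply Lemma 4 with $D=0$, $R=1$ and $A$ a connected component of the graph. Condition (4) holds because $10^t(2D_0+1)\le\mu$. Since the terms have no zeros, no vertex is isolated. Each $u_f$ thus has a neighbour among the $-v_g$, and different $u_f$ have different neighbours. Hence $G=F$. An edge between two of the $-v_g$ would put two of the $u_f$ at distance three. The connected components are therefore pairs $\{u_f,-v_g\}$.

*Equality within a pair.* Suppose that paired arrays $u_f$ and $v_g$ differ. Then $\rho=v_g/u_f$ is not identically $1$ on our grid. While $\rho$ is non-constant and $\nu(\rho)<\mu$, fix the modes of a maximal disjoint family of leading sets, keeping $\rho\not\equiv1$. The order drops each time, so at most $t^2\mu$ modes are fixed. At the end, either $\rho$ is a constant other than $1$ or $\nu(\rho)\ge\mu$.

Each term of the pair still has at least $\mu$ disjoint moving sets with each term outside it. Lemma 4 on the subgrid gives $\Pi\ne0$, of degree at most $D_0$, with $\Pi\rho=\Pi$. This is impossible in the first case, and contradicts Lemma 3 in the second. ■

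*Remark 1*

The hypothesis restricts only $m$ numbers for each pair of components, and excludes only finitely many values for each. All other factor entries are arbitrary non-zero numbers. We do not list $\Gamma$, but transcendental cross-ratios always avoid it. For example, let $u_f=e^{q_f}$, where the $q_f$ are polynomials of degree at most $t$ on $\{0,1\}^N$. By the Hermite–Lindemann theorem, it suffices that each $q_f-q_g$ has $m$ disjoint monomials of degree $t$ with non-zero algebraic coefficients.

Concatenation of modes, the device used in [2], now removes every exceptional value that is not a root of unity.

*Theorem 3 (uniqueness away from roots of unity)*

Let $\Gamma_0$ be the set of roots of unity. Let $m=25t^410^tF^2$, and let $\Gamma$ be as in Theorem 2. The conclusion of Theorem 2 holds if the components are $(M,\Gamma_0)$-separated with $M\ge t2^tF^2m|\Gamma|$.

*Proof*

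Put $L=2^t|\Gamma|$. Choose greedily $mL$ separating sets for each pair of components, with all chosen sets disjoint. Divide those of each pair into $m$ groups of $L$. Within a group, concatenate the $i$th modes of the $L$ sets into one mode, for $i=1,\ldots,t$. All $t$-local arrays remain $t$-local.

Label the two witnessing values in each original mode $0$ and $1$. In the $i$th new mode, compare the zero vector with a vector $y^i\in\{0,1\}^L$. The resulting cross-ratio of the quotient of the pair is

$$\prod_{l_1,\ldots,l_t}\gamma(l_1,\ldots,l_t)^{\,y^1_{l_1}\cdots\, y^t_{l_t}} \tag{6}$$

where the $\gamma$ are cross-ratios on original $t$-sets. No $\gamma(l,\ldots,l)$ is a root of unity.

The group generated by the $\gamma$, modulo torsion, embeds in $(\mathbb R,+)$. Under this embedding, (6) becomes a real multilinear form with non-zero diagonal. For uniformly random $y^2,\ldots,y^t$, the coefficient of each $y^1_l$ is non-zero with probability at least $2^{1-t}$. Some choice therefore gives at least $2|\Gamma|$ non-zero coefficients, of which $|\Gamma|$ have the same sign.

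Their partial sums show that (6) takes more than $|\Gamma|$ values, so one value lies outside $\Gamma$. The concatenated components are $(m,\Gamma)$-separated, and Theorem 2 applies. ■

*Remark 2*

Exceptional values cannot be dispensed with. Let $a$ and $b$ be the sums of the two halves of a binary multi-index of even length $N$. Then

$$(-1)^{ab}-1=(-1)^b-(-1)^{ab+b}$$

These are two different decompositions with $F=t=2$. The components on the left differ on $N/2$ disjoint pairs of modes, each with cross-ratio $-1$.

For positive components the only root of unity that can occur is $1$, and the threshold of Theorem 3 can be made polynomial. This rests on a description of all vanishing sums with real exponents, proved in the Appendix.

*Theorem 4 (vanishing sums with real exponents)*

For each $t$ there is a positive integer $C_t$ with the following property. Suppose that

$$\sum_{g=1}^kP_ge^{q_g}=0 \tag{7}$$

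on a grid, where $P_g$ and $q_g$ are real, $\deg P_g\le D$ and $\deg q_g\le t$. Put $h=k+D+1$.

(a) If $q_1=0$ and every other $q_g$ is non-constant with $\nu(q_g)\ge h^{C_t}$, then $P_1=0$.

(b) Without any separation assumption, every point lies in a subgrid, obtained by fixing at most $t^2k^2h^{C_t}$ modes, on which (7) is trivial. That is, if the terms are grouped by equality of their exponents up to an additive constant on the subgrid, each group sums to zero there.

*Theorem 5 (uniqueness of positive decompositions)*

Put $s=4t^2F^2(2F+1)^{C_t}$. Suppose that the components in (2) have positive factors and are $(m,\{1\})$-separated with $m>2s+tF$. Then, up to permutation, (2) is the only decomposition of $X$ into at most $F$ $t$-local components with non-negative factors.

*Proof*

Remove zeros from a second decomposition $\sum_gv_g$ as in Theorem 2. We may then assume that all terms are positive and that the separation exceeds $2s$.

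For each point $x$, Theorem 4(b) with $D=0$ gives a set $K_x$ of at most $s$ modes. The $u_f$ remain pairwise non-proportional when these modes are fixed, so each must be grouped with its own $v_g$. Thus $G=F$, and there is a permutation $\sigma_x$ with $u_f=v_{\sigma_x(f)}$ on that subgrid.

Suppose $\sigma_x(f)=\sigma_{x'}(f')$. Then all cross-ratios of $u_f/u_{f'}$ on $t$-sets avoiding $K_x\cup K_{x'}$ equal $1$, which forces $f=f'$. Hence $\sigma_x$ does not depend on $x$, and the paired components agree at every entry. ■

*Remark 3*

No threshold in Theorems 2, 3 or 5 can be smaller than $2F-1$. Take disjoint $t$-sets $S_1,\ldots,S_{2F-2}$ of binary modes, and put $z(x)=\sum_a\prod_{i\in S_a}x_i$. For $0<\theta_1<\cdots<\theta_{2F}$, the divided-difference identity gives

$$\sum_{j=1}^{2F}\frac{\theta_j^{\,z(x)}}{\prod_{l\ne j}(\theta_j-\theta_l)}=0$$

The signs alternate, so this equates two different positive $F$-component decompositions. Every two components differ on all $2F-2$ sets. The cross-ratios $\theta_j/\theta_l$ may be chosen transcendental.

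## 4. CONCLUSIONS

Having many modes gives uniqueness even when no unfolding has Khatri–Rao structure. For components without zeros and a fixed interaction order, quadratically many disjoint differences per pair suffice outside a finite set of cross-ratios. For positive components, polynomially many suffice among non-negative decompositions, whatever their values. The constants are large, and our exponent $C_t$ grows rapidly with $t$. We have not determined whether the linear growth in Theorem 1 holds for $t\ge2$.

## APPENDIX: Proof of Theorem 4

We first need a bound in one real variable, in the manner of [14].

*Lemma 5 (real zeros)*

A real function $\sum_{g=1}^kP_g(z)e^{q_g(z)}$, with polynomials satisfying $\deg P_g\le D$ and $\deg q_g\le t$, is identically zero or has fewer than $Z(k,D):=k\{k(kD+tk^2)+1\}$ real zeros.

*Proof*

Choose a basis $\phi_1,\ldots,\phi_j$ from the terms. Each Wronskian $W(\phi_1,\ldots,\phi_i)$ is an exponential times a non-zero polynomial of degree at most $kD+tk^2$. Together they have at most $k(kD+tk^2)$ zeros. On an interval where none vanishes, a non-trivial combination of the $\phi_i$ has at most $j-1$ zeros, by Pólya's theorem [21]. Add over the intervals and their endpoints. ■

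*Main proof*

For a given $t$, (a) implies (b). While some non-constant $q_f-q_g$ has $\nu<h^{C_t}$, fix a maximal disjoint family of its leading sets at the values of the given point. Each round lowers the degree of one difference, so at most $t^2k^2h^{C_t}$ modes are fixed. Now merge terms whose exponents differ by a constant. Apply (a) to each merged term in turn, after dividing by its exponential.

We prove (a) by induction on $t$. Suppose $P_1\ne0$. Choose a leading set of $P_1$ and $m$ leading sets of each $q_g$, $g\ge2$, all disjoint. This is possible if every $\nu(q_g)\ge D+ktm$. Retaining only the witnessing values reduces the problem to a binary grid with $\nu(q_g)\ge m$. It suffices to reach a contradiction for some $m$ polynomial in $h$. Lemma 1 does this for $t=1$.

Let $t\ge2$. With $D_0$ as in Lemma 4, put

$$\mu=10^t(D+2D_0+1),\qquad c=kt^2\mu,\qquad D_1=2D+D_0$$

Let $s-1$ be the bound in (b) for order $t-1$, $k$ terms and amplitude degree $D_1$. Define successively

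$$D_2=D_1+kst,\qquad n_1=c+s+2^{t+1}D_2+1,\qquad p=Z(k,2D_2)$$

$$n=D+kt(p+c)+ktn_1,\qquad \ell=k(n+1)^{t-1}$$

Let $w$ be the least integer with $2^w>\ell(2^n+1)(\ell2^n)^\ell$, and put

$$b=(4wkt\ell)^2,\qquad K=D+kt+kt(p+c)b+kn_1(2b+t)+\ell w$$

Finally take $m=(kt+1)K+1$. For fixed $t$, all these numbers are polynomially bounded in $h$.

Steps 1–3 construct a cube with at most $n$ variables. Steps 4–6 then eliminate the terms other than the first, by deformation, by induction and by counting real zeros.

**Step 1: a stable restriction.** A *move* is a non-zero vector $v$ with entries in $\{0,\pm1\}$. Attach to it a binary variable $y$, setting $x_i=y$ where $v_i=1$ and $x_i=1-y$ where $v_i=-1$. This substitution does not raise degrees. Write $\partial_vq$ for the difference in $y$.

A move is *null* for a list $\Lambda$ of real linear forms if they all vanish on it. A form is *tame* on a set of variables if every $w$ of those variables support a move that is null for the form.

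For a tame form, a maximal set supporting no null move has fewer than $w$ elements. Every coefficient of the form is a $\{0,\pm1\}$-combination of the coefficients on that set. The form therefore takes at most $(2b+1)^w$ values on any $b$ binary variables. Since $(2b+1)^{wkt\ell}<2^b$, the pigeonhole principle gives

$$\text{for a list of at most } kt\ell \text{ tame forms, any } b \text{ variables support a null move.} \tag{8}$$

A *state* consists of a subcube on which $P_1\ne0$ and a list $\Lambda$ of forms tame on its free variables. Let $e_g$ be the largest degree of $\partial_vq_g$ over null moves with at most $2b$ non-zero entries. Put $e_g=-1$ if there is no non-zero such derivative.

A *refinement* fixes at most $K$ more variables, keeping $P_1\ne0$, and adds at most $\ell$ forms that are tame on the remaining variables. No $e_g$ can increase. Start with the whole cube and the empty list, and refine for as long as some $e_g$ can be lowered. This takes at most $kt$ steps.

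Work from now on in the final state. Here (8) applies to $\Lambda$, and $\nu(q_g)>K$ for $g\ge2$. Call $g$ *active* if $e_g\ge0$ and *passive* otherwise. Term 1 is passive. Stability has the following consequence.

**(S)** Let $U$ contain at most $K$ variables, and let $\Lambda'$ consist of at most $\ell$ forms tame outside $U$. For each active $g$ there is a move $v$ outside $U$, null for $\Lambda\cup\Lambda'$ and with at most $2b$ non-zero entries, such that $\partial_vq_g$ is non-zero and has a leading set outside $U$.

Indeed, fix $U$, keeping $P_1\ne0$, and add $\Lambda'$. Some derivative still has degree $e_g$. It had degree at most $e_g$ before $U$ was fixed, so its leading monomials were already present.

**Step 2: interchangeable moves for the passive terms.** Let $U$ record all variables used so far. It begins as a leading set $E_0$ of $P_1$. Remove successively $kt(p+c)$ blocks, each maximal among the sets of unused variables that support no null move. By (8), each block has fewer than $b$ elements. Then choose disjoint unused leading sets $E_g$ of the passive $q_g$, $g\ge2$.

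Let $i\in E_g$, and let $\mathbf e_i$ be its unit vector. This vector is not null, because $g$ is passive and $q_g$ depends on $x_i$. For any block $B$, maximality gives a null move on $B\cup\{i\}$ that involves $i$. Thus $B$ supports a move $v$ with $\Lambda(v)=\Lambda(\mathbf e_i)$.

Using each block at most once, form for each such $i$ a *family* of $p+c$ disjoint moves with this common value, including $\mathbf e_i$. The difference of two members is null and has at most $2b$ non-zero entries. Every passive exponent is therefore symmetric in the variables attached to each family.

**Step 3: null moves for the active terms.** Use (S) to choose moves $v_1,v_2,\ldots$, with $n_1$ moves for each active $g$. Attach $y_j$ to $v_j$. Let $H_j$ be the leading set of $\partial_{v_j}q_g$ supplied by (S), and add $H_j$ and the support of $v_j$ to $U$.

The list $\Lambda'$ starts empty and is updated after each choice. For every $g$ and every new $(t-1)$-set $I$ of chosen moves, the iterated derivative $\partial_{v_I}q_g$ has degree at most one. Let $\lambda_{g,I}$ be its linear part outside $U$.

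- If $\lambda_{g,I}$ is tame there, add it to $\Lambda'$.
- Otherwise call $(g,I)$ *wild*. Reserve $w$ unused variables that support no null move of $\lambda_{g,I}$, and add them to $U$.

There are at most $\ell$ pairs $(g,I)$, and $|U|\le K$ throughout, so (S) remains available. Later moves are null for $\Lambda'$. Hence

$$\partial_{v_j}\partial_{v_I}q_g=0\quad\text{if } j>\max I \text{ and } (g,I) \text{ is not wild.} \tag{9}$$

Let $\xi$ consist of the variables in $E_0$, the family variables, the $y_j$ and the variables in the $H_j$. There are at most $n$ of them. Let $\eta$ consist of all remaining free variables, including the reserved ones. For each value of $\eta$, (7) is an identity in $\xi$ with $P_1\ne0$.

**Step 4: deformation.** The coefficients of degree $t$ in $q_g(\cdot,\eta)$ do not depend on $\eta$. Hold them fixed. Let $\theta$ list the exponentials of all other coefficients for $g\ge2$. It has at most $\ell$ coordinates.

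Identity (7) says that the coefficient vector of $(P_g)$ lies in the kernel of a matrix $L(\theta)$. This matrix has at most $2^n$ rows, and its entries are polynomials of degree at most $\ell$. Label each $\eta$ by the rank $r$ of $L(\theta(\eta))$ and by an irreducible component of $\{\operatorname{rank}L\le r\}$ containing $\theta(\eta)$. By (G1), there are at most $(2^n+1)(\ell2^n)^\ell$ labels.

Two independent uniform assignments $\eta,\eta'$ thus have the same label with probability greater than $\ell2^{-w}$. For a wild pair $(g,I)$, the coefficient of $y_I=\prod_{j\in I}y_j$ in $q_g$ is affine in $\eta$. Its subset sums on the $w$ reserved variables are distinct, so it agrees at $\eta$ and $\eta'$ with probability at most $2^{-w}$. There are therefore two assignments with the same label at which every wild coefficient differs.

Fix the first assignment. By (G2), there is a holomorphic path $\theta(\tau)$ from it, inside the labelled component, along which every wild coefficient varies. If there are no wild pairs, take the constant path. The rank of $L$ is at most $r$ along the path and equals $r$ at $0$, so it is constant near $0$. The given kernel vector then extends holomorphically by Cramer's rule. Taking logarithms near $0$, we obtain

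$$\sum_gP_g(\xi,\tau)\,e^{q_g(\xi)+\Delta_g(\xi,\tau)}=0,\qquad \Delta_g(\cdot,0)=0,\quad \Delta_1=0$$

Regard $\Delta_g$ as a polynomial in $\xi$ with holomorphic coefficients. Its degree is at most $t-1$, and its coefficient of $y_I$ is non-zero whenever $(g,I)$ is wild.

While some $\Delta_g$ is non-constant in $\xi$ with $\nu(\Delta_g)<\mu$, fix a maximal disjoint family of its leading sets, keeping $P_1(\cdot,0)\ne0$. At most $c$ variables are fixed. Let $A$ be the set of $g$ for which $\Delta_g$ is now constant in $\xi$. It contains $1$.

Non-zero coefficients of $\Delta_g$ vanish at $\tau=0$ and so vary with $\tau$. Hence (4) holds. Apply Lemma 4 with $R=P_1(\cdot,0)$, and replace $\Pi$ by its real or imaginary part, keeping $R\Pi\ne0$. This gives a real identity

$$\sum_{g\in A}P'_ge^{q_g}=0,\qquad \deg P'_g\le D_1,\quad P'_1\ne0 \tag{10}$$

If $g\in A$, no wild pair $(g,I)$ has all variables of $y_I$ still free. Otherwise that monomial, of degree $t-1\ge1$, would survive in $\Delta_g$. By (9), *every exponent in (10) has degree at most $t-1$ in the free $y_j$*.

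**Step 5: removal of the active terms.** For an active $g\in A$, at least $n_1-c$ of its moves have $y_j$ and all of $H_j$ still free. For such a move, the difference $\psi_j$ of $q_g$ in $y_j$ is non-zero somewhere on every box on $H_j$.

By Lemma 2, a non-zero polynomial of degree at most $D_2$ cannot annihilate more than $2^{t+1}D_2$ of these $\psi_j$. We can therefore choose, one at a time, $s$ different $\psi_j$ for each active $g\in A$ so that their total product $\Psi$ satisfies $P'_1\Psi\ne0$. The degree stays at most $D_2$ throughout.

Take any point where $\Psi\ne0$, and freeze all variables other than the $y_j$ at its values. Apply (b) for order $t-1$ to (10) at this point. It fixes fewer than $s$ variables. Each active exponent changes with $s$ different variables at the point, so it remains non-constant. The passive exponents do not depend on the $y_j$. The passive terms therefore form one group and sum to zero at the point. Consequently

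$$\sum_{g\in A,\ g\text{ passive}}P''_ge^{q_g}=0,\qquad P''_g=\Psi P'_g,\quad \deg P''_g\le D_2,\quad P''_1\ne0 \tag{11}$$

**Step 6: removal of the passive terms.** If (11) contains only term 1, we are done. Otherwise freeze all variables outside the families, keeping $P''_1\ne0$. Each family retains at least $p$ free variables.

Every $q_g$ in (11) with $g\ge2$ is still non-constant. Indeed, by symmetry its leading monomial on $E_g$ has a copy on free members of the same families. A coefficient of highest degree is unaffected by fixing other variables.

Multiply (11) by $P''_1$ and average over permutations within each family. A polynomial symmetric in each family is a polynomial, of no larger degree, in the family sums $z_1,\ldots,z_J$. We obtain

$$\sum_g\bar P_g(z)\,e^{\bar q_g(z)}=0 \tag{12}$$

on an integer grid with at least $p+1$ points along each axis. Here $\deg\bar P_g\le2D_2$, $\deg\bar q_g\le t$, $\bar q_1=0$, and every other $\bar q_g$ is non-constant. Also $\bar P_1\ne0$, since it is the average of a non-zero square.

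Lemma 5, applied to one variable at a time, extends (12) to all of $\mathbb R^J$. Restrict to a line on which $\bar P_1$ is not identically zero and the other exponents remain non-constant. Merge terms whose exponents differ by a constant. The first term remains alone and non-zero. Among the non-zero merged terms, one dominates all the others at $+\infty$, so their sum cannot vanish identically. This contradiction proves (a) and completes the induction. ■

## REFERENCES

1. Kruskal JB. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 1977; **18**: 95–138.
2. Sidiropoulos ND, Bro R. On the uniqueness of multilinear decomposition of *N*-way arrays. *J. Chemometrics* 2000; **14**: 229–239.
3. Derksen H. Kruskal's uniqueness inequality is sharp. *Linear Algebra Appl.* 2013; **438**: 708–712.
4. Lovitz B, Petrov F. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.
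5. Sivan S. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693, 2026.
6. Allman ES, Matias C, Rhodes JA. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 2009; **37**: 3099–3132.
7. Tahmasebi B, Motahari SA, Maddah-Ali MA. On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444, 2018.
8. Anandkumar A, Hsu D, Huang F, Kakade SM. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697, 2012.
9. Gordon S, Mazaheri B, Rabani Y, Schulman L. Causal inference despite limited global confounding via mixture models. *Proc. Conf. on Causal Learning and Reasoning*, 2023; 574–601.
10. Bowers J, Culpepper S. Dependent latent class models. arXiv:2205.08677, 2022.
11. Lee S, Gu Y. Beyond local independence: high-dimensional latent class graphical models with shared block structure. arXiv:2606.29631, 2026.
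12. Miao Z, Chen Y-C, Dobra A. Bayesian finite mixtures of Ising models. arXiv:2305.00588, 2023.
13. Brownawell WD, Masser DW. Vanishing sums in function fields. *Math. Proc. Cambridge Philos. Soc.* 1986; **100**: 427–434.
14. Voorhoeve M, van der Poorten AJ. Wronskian determinants and the zeros of certain functions. *Indag. Math.* 1975; **37**: 417–424.
15. Buhrman H, de Wolf R. Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.* 2002; **288**: 21–43.
16. Minsky M, Papert S. *Perceptrons*. MIT Press: Cambridge, MA, 1969.
17. Tao T, Vu V. *Additive Combinatorics*. Cambridge University Press: Cambridge, 2006.
18. O'Donnell R. *Analysis of Boolean Functions*. Cambridge University Press: Cambridge, 2014.
19. Heintz J. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 1983; **24**: 239–277.
20. Mumford D. *Abelian Varieties*. Oxford University Press: London, 1970.
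21. Pólya G. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.* 1922; **24**: 312–324.
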